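# A Rule of Signs for Honest Inference in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Honest confidence intervals in the sharp regression discontinuity design usually require a numerical bound on a derivative of the regression function. This paper determines when knowledge of signs can replace that bound. We use the partially polynomial model, in which derivatives up to order $q$ may jump at the cutoff and those of orders $q+1,\dots,K$ do not. We consider every restriction that forbids some set of sign patterns of the first $K$ derivatives, such as monotonicity, concavity or a limit on the number of inflection points. The error variance has a known bound, the design density is bounded away from zero and infinity, and the lower bounds are for normal errors.

A combinatorial rule assigns an integer $k$ to each endpoint of the interval. Suppose the regression function is smooth on each side and its first $K$ one-sided derivatives do not vanish at the cutoff. Then the best honest endpoint lies at a distance of order $n^{-k/(2k+1)}$ from the treatment effect if $k\ge1$, and is infinite with probability at least the nominal coverage if $k=0$. One interval, honest in finite samples, attains these orders asymptotically, up to a constant that depends on neither the function nor the restriction. The rule also covers kink designs. Finally, we characterize the restrictions under which honest intervals shrink at every function in the model, and show that under them our interval adapts to unknown smoothness with no logarithmic loss.

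## 1 Introduction

In the regression discontinuity (RD) design, the treatment effect is the jump of a regression function at a known cutoff. Hahn et al. (2001) established identification. Porter (2003) showed that the optimal rate with $k$ bounded derivatives is $n^{-k/(2k+1)}$ and that the local polynomial estimator (LPE) attains it. Yu (n.d.) proposed the partially polynomial estimator (PPE), which removes the jumps in the first $q$ derivatives and treats the cutoff as an interior point. The PPE attains the same optimal rate, and its efficiency relative to the LPE was left open.

The later literature has concentrated on inference. An interval is *honest* if it has the nominal coverage at every regression function in the model. Under smoothness alone, honest intervals are uninformative (Kamat, 2018; Bertanha and Moreira, 2020). Armstrong and Kolesár (2018) and Imbens and Wager (2019) therefore ask the researcher for a bound on a derivative. That bound cannot be learned from the data (Low, 1997; Armstrong and Kolesár, 2018). Methods that estimate the relevant derivative give up uniformity over its size. These include Calonico et al. (2014) and, with a linear treatment effect, Ghosh et al. (2025).

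Economic reasoning more often suggests the sign of a derivative than its size. At interior points, signs can be enough. Hengartner and Stark (1995) and Dümbgen (2003) build honest bands under shape restrictions, and Cai et al. (2013) build intervals that are optimal up to a constant at each monotone or convex function. At an RD cutoff, the results we know of concern monotonicity. Armstrong (2015) and Kwon and Kwon (2020) obtain adaptive one-sided intervals, but the two-sided interval in the latter paper needs a Lipschitz constant. Babii and Kumar (2023) study the isotonic estimator. This leaves a general question: which shape restrictions make the RD effect learnable, and how fast?

We answer it for all restrictions that forbid sign patterns of finitely many derivatives, as defined in Section 2.1. The resulting models need not be convex. The answer rests on four perturbations: a narrow spike on either side of the cutoff, pointing up or down. A spike leaves a definite string of signs in each derivative. Every perturbation that changes the jump without being detected leaves the strings of one of these four. At a *regular* function, which is smooth on each side with nonvanishing derivatives at the cutoff, the optimal rate is found by checking at which order the strings become forbidden (Theorem 1).

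Three consequences stand out.

1. Two-sided honest inference at the rate $n^{-2/5}$ or faster is possible with no derivative bound and no link between the two sides. It suffices that enough derivatives keep constant, unknown signs and that these signs are favorably arranged. However, with unlinked sides, no restriction of our kind gives a bounded interval at a regular function whose derivatives have the signs of a completely monotone function on one side.
2. Making the cutoff an interior point changes rates. At regular functions, restrictions on $K$ derivatives give at best $k=K-1$ for the length when the sides are unlinked. They can give $k=K$ when $q\le K-2$.
3. Suppose the only restriction is that the $K$th derivative changes sign at most $J$ times, with $q<K$. Then honest intervals can shrink at every function in the model if and only if $J+q\le K-2$.

Several ingredients are borrowed. Inverting a goodness-of-fit test over a shape class goes back at least to Hengartner and Stark (1995); see also Davies et al. (2009). Donoho (1988) explained that data can certify oscillations but not their absence. The function-by-function benchmark is that of Cai et al. (2013), and the two-point argument is that of Low (1997). One of our bandwidths is chosen by lack of fit, in the spirit of Spokoiny (1998). The contribution here is the reduction to four spikes and the classification that follows.

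The design is as follows. We put the cutoff at $0$ and scale the window under study to $N=[-1,1]$. We observe $n\ge 3$ independent copies of $(x,y)$, where

$$y=\mu(x)+\varepsilon,\qquad \mu(x)=m(x)+P(x)d,\qquad d=1(x\ge0).\tag{1}$$

Here $m\in C^K(N)$ with $K\ge1$, and $P$ is a polynomial of degree at most $q$, with $0\le q\le K$. Let $\mathcal M$ be the linear space of such functions $\mu$. The case $q=0$ is the partially linear model with a common treatment effect. The case $q=K$ puts no link between the two sides and is the model behind the LPE. The parameters are

$$\theta_v=\mu^{(v)}(0+)-\mu^{(v)}(0-),\qquad 0\le v\le q .$$

The treatment effect is $\alpha=\theta_0$, and $\theta_1$ is the change of slope used in kink designs (Card et al., 2015).

Section 2 defines the rule, constructs the interval and states the theorems. Section 3 discusses practical issues and extensions, and Section 4 concludes. Appendix A proves the theorems and Appendix B the lemmas.

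A word on notation: the sides of the cutoff are $e\in\{L,R\}$, and $\mu^{(j)}(0_e)$ is the limit from side $e$. Signs are identified with $\pm1$. The nominal coverage is $1-\gamma\in(0,1)$. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$, $\gamma$ and the density bounds in Assumption F.

## 2 Inference under Sign Restrictions

### 2.1 The Restrictions and Their Index

A *word* is a finite, possibly empty, string of alternating signs. When words are concatenated, equal neighbors are merged. A function $u$ *displays* the word $(s_1,\dots,s_r)$ on an interval if $s_iu(t_i)>0$ at some points $t_1<\dots<t_r$ of that interval.

Each order $1\le j\le q$ has two *slots*, namely $\mu^{(j)}$ on $(-1,0)$ and on $(0,1)$. For $q<j\le K$, the derivative $\mu^{(j)}=m^{(j)}$ extends continuously through the cutoff and has a single slot on $(-1,1)$. A *pattern* assigns a word to each slot, and $\mu$ displays the pattern if it displays all of these words. One pattern *contains* another if, in each slot, the word of the second is a subsequence of the word of the first.

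A *sign restriction* is an arbitrary set $\mathcal B$ of forbidden patterns, not including the pattern whose words are all empty. It defines the model

$$\mathcal F=\{\mu\in\mathcal M:\ \mu\text{ displays no pattern in }\mathcal B\}.$$

For example, forbidding $(-)$ at order 1 gives monotonicity, and forbidding $(+)$ at order 2 gives concavity. Forbidding both words of length $J+2$ in a slot allows at most $J$ sign changes there. Joint statements such as "monotone or concave" are also covered.

A *spike* is a pair $\xi=(e,a)$ of a side and a sign. Its word at order $j$, denoted $S_j$, has length $\max\{1,j-q\}$. It begins with $a$ if $e=L$ and ends with $(-1)^ja$ if $e=R$.

**Definition.** Let $\mu\in\mathcal F$ and $1\le\kappa\le K$. Put $W_j=S_j$ for $j\ge\kappa$, and let $W_j$ be empty for $j<\kappa$. Take words $U_j$ and $V_j$ displayed by $\mu^{(j)}$ on $(-1,0)$ and $(0,1)$, and form the following pattern:

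- for $j>q$, the word $U_jW_jV_j$;
- for $j\le q$, the pair $(U_jW_j,\ V_j)$ if $e=L$, and $(U_j,\ W_jV_j)$ if $e=R$.

The spike is *blocked at order $\kappa$* if some such pattern contains a member of $\mathcal B$. Its *index* $k_\xi(\mu)$ is the largest order at which it is blocked, and is $0$ if there is none.

In short, insert the spike's words at the cutoff, starting at order $K$ and moving down, until the restriction is violated. A spike blocked at order $\kappa$ is blocked at every lower order. We write

$$k(\mu)=\min_\xi k_\xi(\mu),\qquad k_0=k(0).$$

The zero function displays only empty words, so $k_0$ depends on the restriction alone.

### 2.2 Construction of the Interval

Let $M=4K^2$, and let $\Pi_h$ divide $[-h,h)$ into $2M$ equal half-open bins. Given a subsample and a partition $\Pi$ with $|\Pi|$ bins, define

$$T_\Pi(g)^2=\frac1{\sigma^2}\sum_{b\in\Pi}\frac1{n_b}\Big(\sum_{x_i\in b}\{y_i-g(x_i)\}\Big)^2 .$$

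Here $n_b$ is the number of observations in bin $b$, empty bins are omitted, and $\sigma^2$ is the variance bound in Assumption E. When $k_0\ge1$, let $\mathcal P$ be the set of functions in $\mathcal M$ that are polynomials of degree less than $k_0$ on each side.

**Algorithm CI.** Call the first $\lfloor n/2\rfloor$ observations the pilot sample and the rest the main sample.

1. On each side $e$, fit a polynomial of degree $K$ by least squares to the pilot observations within $1/\ln n$ of the cutoff. For $1\le j\le K$, let $\widehat D_{j,e}$ be the absolute value of its $j$th derivative at $0$, and put
$$\widehat h_{j,e}=\min\big\{1,\ (\sigma^2/(n\widehat D_{j,e}^2))^{1/(2j+1)}\big\}.$$
Use $1$ if this is undefined.
2. If $k_0\ge1$, let $\widehat h$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ for which some $p\in\mathcal P$ has $T_{\Pi_h}(p)^2<4(2M+1)/\gamma$ in the pilot sample. If there is none, or if $k_0=0$, put $\widehat h=1$.
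3. Form $2K+2$ partitions: the $\Pi_{\widehat h_{j,e}}$, the partition $\Pi_{\widehat h/2}$, and a global partition of $N$ into $2\lceil\ln n\rceil$ equal bins. Let $\mathcal C$ be the set of $g\in\mathcal F$ such that, in the main sample and for all these partitions,
$$T_\Pi(g)^2<(2K+2)|\Pi|/\gamma .$$
4. Report $[\widehat\theta_v^-,\widehat\theta_v^+]=[\inf_{\mathcal C}\theta_v,\ \sup_{\mathcal C}\theta_v]$.

The algorithm uses no bound on any derivative. Its endpoints are measurable, because they are semicontinuous in the data once the assignment of observations to bins is fixed.

### 2.3 Theory of the Interval

**Assumption E:** $E[\varepsilon|x]=0$ and $E[\varepsilon^2|x]\le\sigma^2$, where $\sigma>0$ is known.

**Assumption F:** $x$ has a density $f$ with $0<f_0\le f\le f_1<\infty$ on $N$.

**Assumption M:** $\mu$ is *regular*. That is, it has a bounded $(K+1)$th derivative near the cutoff on each side, and $\mu^{(j)}(0_e)\ne0$ for both sides and all $1\le j\le K$.

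Fix $v\le q$. For a spike $\xi=(e,a)$ with index $k=k_\xi(\mu)$, define

$$r_n(\xi)=\begin{cases}|\mu^{(k)}(0_e)|^{\frac{2v+1}{2k+1}}\,(\sigma^2/n)^{\frac{k-v}{2k+1}},&k\ge\max\{v,1\},\\[2pt] \infty,&\text{otherwise.}\end{cases}$$

The spikes $(L,-1)$ and $(R,(-1)^v)$ raise $\theta_v$, and the other two lower it. Let $r_n^+$ be the larger value of $r_n(\xi)$ over the first pair, and $r_n^-$ the larger value over the second.

In the lower bounds, a *competitor* is any interval $[\widetilde\theta^-,\widetilde\theta^+]$ that covers $\theta_v$ with probability at least $1-\gamma$ throughout $\mathcal F$, for the given $f$ and for $N(0,\sigma^2)$ errors independent of $x$. It may be tailored to the function at which it is evaluated.

**Theorem 1.** *Let $\mathcal F$ be defined by any sign restriction, let $\mu\in\mathcal F$, and suppose Assumption E holds.*

*(a) For every $n$, $\Pr(\widehat\theta_v^-\le\theta_v\le\widehat\theta_v^+)\ge1-\gamma$.*

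*Suppose that Assumptions F and M also hold.*

*(b) If $r_n^+<\infty$, then for every $t\ge1$,*
$$\limsup_{n}\Pr\big(\widehat\theta_v^+-\theta_v>Ctr_n^+\big)\le t^{-2}.$$

*(c) Let the errors be $N(0,\sigma^2)$. If $r_n^+<\infty$, then for every sequence of competitors and every $t\in(0,1]$,*
$$\liminf_n\Pr\big(\widetilde\theta^+-\theta_v\ge ctr_n^+\big)\ge1-\gamma-t .$$
*If $r_n^+=\infty$, then $\Pr(\widetilde\theta^+=\infty)\ge1-\gamma$ for every competitor and every $n$.*

*The corresponding statements hold for the lower endpoint, with $r_n^-$. The constants $c$ and $C$ depend on neither $\mu$ nor $\mathcal B$.*

Thus the optimal length for $\alpha$ at a regular $\mu$ has order $n^{-k/(2k+1)}$ if $k=k(\mu)\ge1$, and is infinite otherwise. This is Porter's rate for a known bound on the $k$th derivative, with the true size of that derivative in place of the bound.

The next theorem concerns $\alpha$. It needs no regularity and holds in finite samples. For $k_0\ge1$, define

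$$B_\mu(h)=\inf_{p\in\mathcal P}\sup_{|x|\le h}|\mu(x)-p(x)|,\qquad \rho_n(\mu)=\inf_{0<h\le1}\Big\{B_\mu(h)+\frac{\sigma}{\sqrt{nh}}\Big\}.$$

**Theorem 2.** *Suppose Assumptions E and F hold, and take $v=0$.*

*(a) If $k_0=0$, then at $\mu=0$ with $N(0,\sigma^2)$ errors, every competitor is unbounded with probability at least $1-\gamma$, for every $n$.*

*(b) If $k_0\ge1$, then for every $n$ and every $\mu\in\mathcal F$ with $\rho_n(\mu)\le c\sigma$,*
$$\Pr\big(\widehat\theta_0^+-\widehat\theta_0^-\le C\rho_n(\mu)\big)\ge1-\gamma .$$

By Taylor's theorem, $\rho_n(\mu)=O(n^{-k_0/(2k_0+1)})$ for every $\mu\in\mathcal F$. So honest intervals can shrink throughout the model if and only if $k_0\ge1$.

In that case the interval also adapts. If $B_\mu(h)\le Dh^s$ for all $h$, then

$$\rho_n(\mu)\le 2\max\big\{D^{1/(2s+1)}(\sigma^2/n)^{s/(2s+1)},\ \sigma/\sqrt n\big\}.$$

Neither $s$ nor $D$ has to be known, and there is no logarithmic factor. If $\mu$ agrees with a member of $\mathcal P$ near the cutoff, the bound is of order $n^{-1/2}$. The restriction plays the role that self-similarity plays in Giné and Nickl (2010), but it involves no numerical constant.

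### 2.4 Connection with the LPE and the PPE

For regular $\mu$, let

$$s_j^L=\operatorname{sign}\mu^{(j)}(0-),\qquad s_j^R=(-1)^j\operatorname{sign}\mu^{(j)}(0+).$$

These are the signs of the derivatives taken in the direction of the cutoff.

**Corollary 1.** *Let $\mu\in\mathcal F$ be regular.*

*(a) Let $q\ge K-1$. Under every sign restriction, $k(\mu)\le K-1$. Moreover, $k(\mu)=0$ if $s_1^e=\dots=s_K^e$ on one side.*

*(b) Let $q=K$. Suppose the restriction puts a finite limit on the number of sign changes in each slot, and $\mu$ attains these limits. Then $k_{(e,a)}(\mu)=\max\{j:s_j^e=-a\}$, with $\max\emptyset=0$. This applies in particular when each derivative is assumed to keep a constant, unknown sign on each side.*

*(c) Let $q<K$. Suppose the only restriction is that $m^{(K)}$ changes sign at most $J$ times, and let $Z$ be its actual number of sign changes. Then*
$$k(\mu)=K\cdot1\big(J-Z<2\lfloor (K-q)/2\rfloor\big),\qquad k_0=K\cdot1(J+q\le K-2).$$

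Table 1 gives examples. In its last two rows, the listed signs are those of $\mu',\dots,\mu^{(4)}$ on both sides, and the researcher does not know them.

| Restriction | $(K,q)$ | True function | Lower | Upper |
|---|---|---|---|---|
| Increasing | $(1,1)$ | any | $\infty$ | $n^{-1/3}$ |
| Increasing and concave | $(2,2)$ | any | $\infty$ | $n^{-1/3}$ |
| At most $J$ inflection points | $(2,0)$ | $Z\ge J-1$ | $n^{-2/5}$ | $n^{-2/5}$ |
| At most $J$ inflection points | $(2,0)$ | $Z\le J-2$ | $\infty$ | $\infty$ |
| Constant unknown signs | $(4,4)$ | $+,-,-,+$ (as for a sine) | $n^{-3/7}$ | $n^{-2/5}$ |
| Constant unknown signs | $(4,4)$ | $+,-,+,-$ (as for a logarithm) | $\infty$ | $n^{-3/7}$ |

Table 1: Optimal Distance from $\alpha$ to Each Endpoint at Regular Functions

Part (a) shows that, in the model behind the LPE, no sign restriction on the first two derivatives gives a two-sided interval of length $n^{-2/5}$ at a regular function. In the partially linear model, concavity alone does. This is a precise sense in which it pays to make the cutoff an interior point. The gain comes from the continuity of the derivatives above order $q$, and not from the way an estimator is parametrized.

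Part (c) shows that what matters is the number of *unused* sign changes. Distant observations can therefore decide inference at the cutoff. Take $K=2$, $q=0$ and $J=Z=2$, so that the optimal length is of order $n^{-2/5}$. On a subwindow around the cutoff with no inflection point, $\mu$ agrees with a regular function that has $Z=0$. By Theorem 1(c), a competitor that uses only this subwindow is unbounded with probability at least $1-\gamma$.

## 3 Discussions

### 3.1 Practical Issues

For outcomes in $[0,1]$, Assumption E holds with $\sigma=1/2$. Otherwise $\sigma$ may be replaced by an upper confidence bound computed from the pilot sample. Coverage then falls by at most the probability that this bound fails. Coverage does not use Assumption F, so it also holds for a discrete forcing variable.

The number of bins and the critical values were chosen for short proofs, and the constants are large. We do not give an efficient algorithm for step 4 under a general $\mathcal B$. When $k_0\ge1$, there is an explicit substitute. Using the main sample and the bins of $\Pi_{\widehat h/2}$, choose $p\in\mathcal P$ by linear programming to minimize

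$$\epsilon(p)=\max_b\Big\{\Big|\frac1{n_b}\sum_{x_i\in b}(y_i-p(x_i))\Big|+\sigma\sqrt{\frac{2M(2K+2)}{\gamma n_b}}\Big\},$$

with $\epsilon(p)=\infty$ if a bin is empty. By (4) in Appendix A, the interval $\theta_0(p)\pm2(8M)^K\epsilon(p)$ contains that of Algorithm CI. The proof of Theorem 2(b) applies to it as well.

### 3.2 Extensions

In a fuzzy design, the algorithm can be run on the outcome and on the treatment, each with its own restriction and with $\gamma/2$ in place of $\gamma$. The set of ratios is then honest. We make no optimality claim for it.

Three matters are not settled here. The first is the exact rate at functions that are not regular. The second is the value of restrictions outside Section 2.1, such as those on counterfactual means or side-specific restrictions on derivatives above order $q$. The third is the best constant in Theorem 1.

## 4 Conclusion

For any sign restriction in the partially polynomial model, four strings of signs determine the precision of honest inference at regular functions. A single interval attains this precision without a derivative bound. The same strings determine whether honest intervals can shrink throughout the model. They also show that linking the two sides of the cutoff can turn an unbounded interval into one that shrinks at Porter's rate.

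## References

Armstrong, T. B. (2015). Adaptive testing on a regression function at a point. *Annals of Statistics* 43.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Babii, A. and R. Kumar (2023). Isotonic regression discontinuity designs. *Journal of Econometrics* 234.

Bertanha, M. and M. J. Moreira (2020). Impossible inference in econometrics: theory and applications. *Journal of Econometrics* 218.

Cai, T. T., M. G. Low and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* 41.

Calonico, S., M. D. Cattaneo and R. Titiunik (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82.

Card, D., D. S. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. *Econometrica* 83.

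Davies, P. L., A. Kovac and M. Meise (2009). Nonparametric regression, confidence regions and regularization. *Annals of Statistics* 37.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Ghosh, A., G. Imbens and S. Wager (2025). PLRD: partially linear regression discontinuity inference. arXiv:2503.09907.

Giné, E. and R. Nickl (2010). Confidence bands in density estimation. *Annals of Statistics* 38.

Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

Hengartner, N. W. and P. B. Stark (1995). Finite-sample confidence envelopes for shape-restricted densities. *Annals of Statistics* 23.

Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101.

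Kamat, V. (2018). On nonparametric inference in the regression discontinuity design. *Econometric Theory* 34.

Kwon, K. and S. Kwon (2020). Inference in regression discontinuity designs under monotonicity. arXiv:2011.14216.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Porter, J. (2003). Estimation in the regression discontinuity model. Manuscript.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Annals of Statistics* 26.

Yu, P. (n.d.). Manuscript on the partially polynomial estimator in regression discontinuity designs (the source paper).

## Appendix A: Proofs of the Theorems

We use three elementary facts. First, for a partition chosen independently of the subsample, Assumption E gives

$$E\,T_\Pi(\mu)^2\le|\Pi|.\tag{2}$$

Second, for any $g_1,g_2$ and any nonempty bin $b$,

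$$\Big|\frac1{n_b}\sum_{x_i\in b}(g_1-g_2)(x_i)\Big|\le\frac{\sigma\{T_\Pi(g_1)+T_\Pi(g_2)\}}{\sqrt{n_b}}.\tag{3}$$

No bin straddles the cutoff, so a function in $\mathcal M$ equals its bin average at some point of the bin.

Third, under Assumption F, Chebyshev's inequality shows that all bins of $\Pi_h$ contain at least $cnh$ observations of each subsample, except with probability at most $C/(nh)$.

Throughout, $C_K=(8M)^K$.

### Proof of Theorem 1

**Part (a).** Condition on the pilot sample. By (2) and Markov's inequality, $\mu$ fails each of the $2K+2$ tests with probability at most $\gamma/(2K+2)$. Hence $\Pr(\mu\in\mathcal C)\ge1-\gamma$.

**Part (b).** Fix a spike $\xi=(e,a)$ with index $k\ge\max\{v,1\}$, and put $D=|\mu^{(k)}(0_e)|$. Fix words $U_j,V_j$ which show that it is blocked at order $k$, and finitely many points at which $\mu$ displays them. These points satisfy $2\eta<|x|<1$ for some $\eta>0$.

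*Step 1: every $\tilde\mu\in\mathcal C$ displays $U_j$ and $V_j$.* With probability tending to one, each bin of the global partition has at least $cn/\ln n$ main observations. By (2) and (3), each bin then has a point where $|\tilde\mu-\mu|\le\epsilon_n$. Here $\epsilon_n=O_p(\ln n/\sqrt n)$ does not depend on $\tilde\mu\in\mathcal C$.

By Lemma 1, within distance $(2K+1)/\ln n$ of each fixed point there is a point where

$$|\tilde\mu^{(j)}-\mu^{(j)}|\le(2\lceil\ln n\rceil)^j\epsilon_n=o_p(1).$$

The function $\mu^{(j)}$ is continuous and nonzero at the fixed points. So, with probability tending to one, every $\tilde\mu\in\mathcal C$ displays all the $U_j$ on $(-1,-\eta)$ and all the $V_j$ on $(\eta,1)$.

*Step 2: the bandwidth.* Let $w=1/\ln n$. In the variable $x/w$, the smallest eigenvalue of the Gram matrix of the pilot fit is at least $cnw$ with probability tending to one. The Taylor remainder is $o(w^K)$, and the noise in the coefficients is $O_p((nw)^{-1/2})=o_p(w^K)$. Hence $\widehat D_{k,e}\to D$ in probability.

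Write $h=\widehat h_{k,e}$. Then $h\to0$ and $nh\to\infty$ in probability. The ratios $Dh^k\big/(\sigma/\sqrt{nh})$ and $Dh^{k-v}/r_n(\xi)$ tend to one in probability.

By (2), $T_{\Pi_h}(\mu)\le2t\sqrt M$ except with probability at most $1/(2t^2)$. So by (3), outside an event of probability $1/(2t^2)+o(1)$, every $g=\tilde\mu-\mu$ with $\tilde\mu\in\mathcal C$ satisfies $|g|\le\epsilon:=CtDh^k$ at some point of each bin of $\Pi_h$.

*Step 3: a large change at the cutoff is forbidden.* Put $\delta=\max\{C_K\epsilon,\ 2\cdot4^KDh^k\}$. Define

$$\Delta_\xi(g)=\begin{cases}a\,g^{(v)}(0-),&e=L,\\ (-1)^va\,g^{(v)}(0+),&e=R.\end{cases}$$

Suppose $\Delta_\xi(g)>\delta h^{-v}$. By continuity, the hypothesis of Lemma 2 holds. So for each $j\ge k$, the function $g^{(j)}$ displays $S_j$ at points of $(-h,h)$ where $|g^{(j)}|\ge2Dh^{k-j}$. These points lie on side $e$ if $j\le q$.

For small $h$, this lower bound exceeds $|\mu^{(j)}|$ at those points. For $j>k$, this is because $h^{k-j}\to\infty$. For $j=k$, it is because $|\mu^{(k)}|\to D$ on side $e$, and on both sides if $k>q$. Hence $\tilde\mu^{(j)}$ displays $S_j$ there.

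Together with Step 1 and $h<\eta$, this shows that $\tilde\mu$ displays a forbidden pattern. That contradicts $\tilde\mu\in\mathcal F$. Therefore

$$\sup_{\tilde\mu\in\mathcal C}\Delta_\xi(\tilde\mu-\mu)\le Ct\,r_n(\xi)$$

except with probability $1/(2t^2)+o(1)$.

Finally, $\theta_v(g)$ is the sum of $\Delta_\xi(g)$ over the two spikes that raise $\theta_v$, and $-\theta_v(g)$ is the sum over the other two. This proves (b) for both endpoints.

**Part (c).** It suffices to prove the bound for each spike separately. Let $g_{A,h}$ be the perturbation defined before Lemma 3. It vanishes outside an interval of length $h$ and is bounded by $CA$. It moves $\theta_v$ in the direction of the spike by $Ah^{-v}\psi^{(v)}(0)$, where $\psi^{(v)}(0)>0$.

Suppose first that $k=k_\xi(\mu)\ge\max\{v,1\}$. Take

$$h=(\sigma^2/(nD^2))^{1/(2k+1)},\qquad A=ctDh^k,$$

with $c$ small. Then $Ah^{-j}$ tends to $0$ for $j<k$, equals $ctD$ for $j=k$, and tends to infinity for $j>k$. Lemma 3 with $\kappa=k+1$ gives $\mu+g_{A,h}\in\mathcal F$ for large $n$.

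The Kullback–Leibler divergence between the sample laws under $\mu+g_{A,h}$ and $\mu$ is at most $CnhA^2/\sigma^2=Cc^2t^2$. By Pinsker's inequality, their total variation distance is at most $t$ when $c$ is small. A competitor has $\widetilde\theta^+\ge\theta_v(\mu+g_{A,h})$ with probability at least $1-\gamma$ under $\mu+g_{A,h}$. It therefore has this property with probability at least $1-\gamma-t$ under $\mu$. Since $Ah^{-v}=ct\,r_n(\xi)$, the claim follows for a spike that raises $\theta_v$.

Suppose next that $k<\kappa:=\max\{v,1\}$. Fix $n$ and a number $\lambda\ge\lambda_0$, with $\lambda_0$ as in Lemma 3. Take $A=\lambda h^v$ and let $h\to0$. The spike is not blocked at order $\kappa$, so Lemma 3 gives $\mu+g_{A,h}\in\mathcal F$ for small $h$.

The two sample laws differ only when an observation falls in the support of $g_{A,h}$. This has probability at most $nf_1h\to0$. Hence

$$\Pr\big(\widetilde\theta^+\ge\theta_v+\lambda\psi^{(v)}(0)\big)\ge1-\gamma .$$

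Now let $\lambda\to\infty$. The same arguments, with the spikes that lower $\theta_v$, treat the lower endpoint. ∎

### Proof of Theorem 2

**Part (a).** Some spike is not blocked at order 1 at the zero function. The function $g_{A,h}$ for this spike displays only subwords of the $S_j$, and displays nothing on the other side for $j\le q$. So $g_{A,h}\in\mathcal F$ for all $A>0$ and $h<1$. As above, let $h\to0$ and then $A\to\infty$.

**Part (b).** We first show that, for $\tilde\mu\in\mathcal F$ and $p\in\mathcal P$,

$$|\tilde\mu-p|\le\epsilon\ \text{ at a point of each bin of }\Pi_h\quad\Longrightarrow\quad\sup_{0<|x|<h/2}|\tilde\mu-p|\le C_K\epsilon .\tag{4}$$

If not, Lemma 2 applies to $g=\tilde\mu-p$ with $v=0$ and some spike. For $j\ge k_0$ we have $g^{(j)}=\tilde\mu^{(j)}$, so $\tilde\mu$ displays $S_j$ for all $j\ge k_0$. Every spike is blocked at order $k_0$ at the zero function. Hence $\tilde\mu$ displays a forbidden pattern, which is a contradiction.

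Write $\rho=\rho_n(\mu)$, and choose $h_1$ with $B_\mu(h_1)+\sigma/\sqrt{nh_1}\le2\rho$. Then $h_1\ge\sigma^2/(4n\rho^2)$. Let $h_*$ be the largest power of $1/2$ not exceeding

$$\min\Big\{\frac14,\frac1{18f_1}\Big\}\frac{\sigma^2}{n\rho^2}.$$

Then $\sigma/\sqrt{nh_*}\le C\rho$. Also $h_*\le h_1$, so some $p\in\mathcal P$ is within $3\rho$ of $\mu$ on $[-h_*,h_*]$. In the pilot sample,

$$E\,T_{\Pi_{h_*}}(p)^2\le2M+2nf_1h_*\cdot9\rho^2/\sigma^2\le2M+1 .$$

In what follows, $h$ ranges over the powers of $1/2$ in $[h_*/2,1]$. Each of the following events has probability at least $1-\gamma/4$.

(i) $\widehat h\ge h_*$. This follows from the last display and Markov's inequality.

(ii) For all $h$, every bin of $\Pi_h$ has at least $cnh$ observations of each subsample. The failure probabilities sum to at most $C/(nh_*)\le C\rho^2/\sigma^2$, which is small by hypothesis.

(iii) For all $h$ and both subsamples, $T_{\Pi_h}(\mu)\,\sigma/\sqrt{nh}\le C\rho$. By (2), the sum of these variables has mean at most $C\sigma/\sqrt{nh_*}$, so Markov's inequality applies.

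Suppose all three occur, and let $\widehat p$ be a function that passes step 2 at $\widehat h$. By (3), the pilot bin averages of $\mu-\widehat p$ over $\Pi_{\widehat h}$ are at most $C\rho$ in absolute value. By (4), $|\mu-\widehat p|\le C\rho$ for $0<|x|<\widehat h/2$.

Now let $\tilde\mu\in\mathcal C$. By (3), the main-sample bin averages of $\tilde\mu-\mu$ over $\Pi_{\widehat h/2}$ are at most $C\rho$ in absolute value. The same is therefore true of $\tilde\mu-\widehat p$. A second use of (4) gives $|\theta_0(\tilde\mu)-\theta_0(\widehat p)|\le C\rho$ for all $\tilde\mu\in\mathcal C$. ∎

### Proof of Corollary 1

At a regular function, $U_j$ can always be extended to end with the sign of $\mu^{(j)}(0-)$. Likewise, $V_j$ can be extended to begin with the sign of $\mu^{(j)}(0+)$.

If $q\ge K-1$, every $S_j$ has one letter. When $a=s_j^e$, this letter merges with its neighbor and changes nothing. So the spike $(e,s_K^e)$ is not blocked at order $K$, and it is not blocked at any order if all the $s_j^e$ agree. This proves (a).

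If $q=K$ and $a=-s_j^e$, the letter adds one sign change to its slot. This proves (b).

For (c), let $\ell=K-q$ and $s=\operatorname{sign}m^{(K)}(0)$. Inserting a word of length $\ell$ between two letters $s$ adds two sign changes for each letter $-s$ in the word. The minimum over the four spikes is $2\lfloor\ell/2\rfloor$. So all four are blocked at order $K$ exactly when $Z+2\lfloor\ell/2\rfloor>J$. At the zero function, the corresponding condition is $\ell-1>J$. Lower orders are unrestricted, so every index is either $K$ or $0$. ∎

## Appendix B: Lemmas

**Lemma 1.** *Let $g$ be $j$ times continuously differentiable on the union of $2j+1$ consecutive bins of width $w$. If each bin has a point where $|g|\le\epsilon$, then the union has a point where $|g^{(j)}|\le(2/w)^j\epsilon$.*

*Proof.* Take the points $t_0<\dots<t_j$ from alternate bins, so that $|t_i-t_l|\ge|i-l|w$. By the mean value theorem for divided differences, at some $t\in[t_0,t_j]$,

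$$|g^{(j)}(t)|=j!\,\Big|\sum_{i=0}^j\frac{g(t_i)}{\prod_{l\ne i}(t_i-t_l)}\Big|\le\frac{\epsilon}{w^j}\sum_{i=0}^j\binom ji=(2/w)^j\epsilon.\qquad∎$$

The next lemma shows that every hidden perturbation carries the words of a spike.

**Lemma 2.** *Let $g\in\mathcal M$ satisfy $|g|\le\epsilon$ at a point of each bin of $\Pi_h$. Let $v\le q$, $\delta>0$ and $\delta\ge C_K\epsilon$. For a spike $(e,a)$, suppose that*

- *if $e=L$, then $a\,h^vg^{(v)}(x_0)>\delta$ for some $x_0\in(-h/2,0)$;*
- *if $e=R$, then $(-1)^va\,h^vg^{(v)}(x_0)>\delta$ for some $x_0\in(0,h/2)$.*

*Then for $\max\{v,1\}\le j\le K$, the function $g^{(j)}$ displays $S_j$ at points of $(-h,h)$ where $|g^{(j)}|\ge4^{-K}\delta h^{-j}$. For $j\le q$, the point lies on side $e$.*

*Proof.* By rescaling, take $h=1$. Reflection about $0$ preserves the form (1) away from $x=0$. It reverses the word at order $j$ and multiplies it by $(-1)^j$. So we may take $e=L$.

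Each of the outer quarters $[-1,-\frac12)$ and $[\frac12,1)$ consists of $2K^2$ bins. Divide these into $K$ groups of $2K$ consecutive bins, numbered $0,\dots,K-1$ going outward. Apply Lemma 1 at order $j$ in group $j$. This gives points

$$l_{K-1}<\dots<l_0\le-\tfrac12,\qquad\tfrac12\le r_0<\dots<r_{K-1}$$

with $|g^{(j)}(l_j)|,\ |g^{(j)}(r_j)|\le(2M)^j\epsilon$. Put $\delta_j=4^{-j}\delta$. Since $\delta\ge(8M)^K\epsilon$, these values are at most $\delta_j/2$.

We show by induction on $j\ge v$ that $g^{(j)}$ takes $\max\{1,j-q\}$ alternating values of modulus at least $\delta_j$, the first with sign $a$. The points lie in $(l_j,r_j)$ if $j<K$, and are negative if $j\le q$. For $j=v$, use $x_0$. Suppose the claim holds for some $j<K$.

If $j\le q$, there is a single point $t\in(l_j,0)$. The mean value theorem on $[l_j,t]$ gives a point of $(l_j,t)$ where $a\,g^{(j+1)}\ge\delta_j/2$.

If $j>q$, then $g^{(j)}$ is continuously differentiable across $0$. Let $t_1<\dots<t_{j-q}$ be the points. Along the sequence $l_j,t_1,\dots,t_{j-q},r_j$, the $j-q+1$ increments of $g^{(j)}$ alternate in sign, starting with $a$. Each has modulus at least $\delta_j/2$ and is taken over a length of at most $2$. The mean value theorem gives $j-q+1$ increasing points where $g^{(j+1)}$ has these signs and modulus at least $\delta_j/4$.

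In both cases the new points lie in $(l_j,r_j)$. This interval is contained in $(l_{j+1},r_{j+1})$ when $j+1<K$, which completes the induction. ∎

The last lemma shows that a spike can be added without creating any further signs. Let

$$\varphi(t)=\{-t(1+t)\}^{K+1}\,1(-1\le t\le0),$$

and let $\psi$ be the $(q+1)$-fold integral of $\varphi$ that vanishes for $t\le-1$. Then $\psi\in C^K(\mathbb R)$, and $\psi$ is a polynomial of degree $q$ on $[0,\infty)$.

For $j\le q$, we have $\psi^{(j)}>0$ on $(-1,0]$. For $q<j\le K$, the function $\psi^{(j)}=\varphi^{(j-q-1)}$ vanishes outside $(-1,0)$ and is positive just to the right of $-1$. By Rolle's theorem and a count of degrees, it has exactly $j-q-1$ zeros in $(-1,0)$, all simple. Define

$$g_{A,h}(x)=\begin{cases}aA\,\psi(x/h)\,1(x<0),&e=L,\\ aA\,\psi(-x/h)\,1(x\ge0),&e=R.\end{cases}$$

This function belongs to $\mathcal M$, and the sequence of signs of its $j$th derivative is exactly $S_j$.

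**Lemma 3.** *Let $\mu\in\mathcal F$ be regular. There is $c_0>0$ depending only on $K$, and there are $h_0,\lambda_0>0$ depending on $\mu$, with the following property. Suppose $\kappa=K+1$, or $1\le\kappa\le K$ and the spike $(e,a)$ is not blocked at order $\kappa$. If $h\le h_0$, $A>0$, and*

$$Ah^{-j}\le c_0|\mu^{(j)}(0_e)|\quad(1\le j<\kappa),\qquad Ah^{-j}\ge\lambda_0\quad(\kappa\le j\le K),$$

*then $\mu+g_{A,h}\in\mathcal F$.*

*Proof.* Take $e=L$; the other case follows by reflection. Fix $j$. For $t\in[-1,0]$, write

$$u(t)=\mu^{(j)}(ht),\qquad \chi=\psi^{(j)},\qquad \lambda=Ah^{-j},$$

using the left limit at $t=0$. The perturbed derivative equals $u+a\lambda\chi$ on this interval and is unchanged elsewhere. By regularity, for small $h$ the function $u$ has a constant sign $s$, satisfies $\frac12|u(0)|\le|u|\le2|u(0)|$, and satisfies $|u'/u|<1$.

Choose $c_0$ so that $c_0\sup_{[-1,0]}|\psi^{(j)}|<1/2$ for all $j\le K$. For $j<\kappa$, the perturbation then changes no sign.

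Now let $j\ge\kappa$. On $[-1,0]$, the function $\chi$ is a nonzero polynomial. Choose small disjoint neighborhoods of its zeros in which $|\chi'/\chi|>1$, except at the zeros themselves. In these neighborhoods, $|\chi/u|$ increases strictly with the distance from the zero. Choose $\lambda_0$ so that $\lambda_0|\chi|>2|u(0)|$ outside them.

It follows that $\{\lambda|\chi|>|u|\}$ meets each component of $\{\chi\ne0\}$ in a single interval. So $u+a\lambda\chi$ has sign $-s$ on exactly one subinterval of each component where $a\chi$ has sign $-s$, and nowhere else.

For $j>q$, its sequence of signs is therefore the merged word $s\,S_j\,s$. For $j\le q$, there is one component and the interval $\{\lambda|\chi|>|u|\}$ reaches $0$, so the sequence is the merged word $s\,S_j$.

The first letter $s$ can be appended to any word that $\mu^{(j)}$ displays to the left of $-h$. The result is displayed by $\mu^{(j)}$ on $(-1,0)$. For $j>q$, the last letter $s$ can likewise be prefixed to any word displayed on $[0,1)$, because $\mu^{(j)}$ is continuous at $0$.

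Hence every pattern displayed by $\mu+g_{A,h}$ is contained in one of the patterns formed in the Definition at order $\kappa$. For $\kappa=K+1$, these are patterns displayed by $\mu$ itself. By hypothesis, none of them contains a member of $\mathcal B$. ∎
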